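# Optimal Non-Bayesian Social Learning with Uncertain Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** In social learning with uncertain models, an agent knows each hypothesis only through finitely many training samples. Existing rules of this kind guarantee learning when that prior evidence grows without bound. We keep the evidence finite, let the network grow, and determine the optimal error exponents. The agents are drawn from an arbitrary unknown population on an arbitrary signal space. One distributed log-linear rule, which uses no prior, attains the optimal trade-off between type I and type II errors for every population. If each agent has equally many samples for all hypotheses, the same rule selects the true one with the exponent of a centralized Bayesian who knows the population. Two samples per hypothesis suffice for learning. In contrast, every fixed prior on the individual models leads some large network to a false hypothesis, and a Bayesian who learns the population can have a strictly smaller exponent. Finally, for two hypotheses with unequal evidence, a prior-free rule can match the Bayesian if and only if the joint law of the two sample sizes is a symmetric positive semidefinite matrix.

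## I. Introduction

Non-Bayesian social learning [2], [3] describes how networked agents can identify an unknown state. They repeatedly pool their neighbors' beliefs and multiply by the likelihood of a private signal. Such simple rules can do nearly as well as a Bayesian who sees everything, provided that the likelihoods are known.

Hare, Uribe, Kaplan and Jadbabaie [1] removed this requirement. Their agents hold a finite sample, the *prior evidence*, for each hypothesis. They score the hypothesis by an uncertain likelihood ratio built from a uniform Dirichlet prior. Beliefs converge to a finite limit, and learning is recovered as the evidence tends to infinity. That work left open how the two kinds of error trade off at finite evidence. It also argued that hypotheses with different amounts of evidence are incommensurable.

With finite evidence, waiting longer cannot remove the error, because the training samples are never redrawn. The remaining resource is the number of agents. Different agents have different models, so they cannot simply merge their training sets. We ask how well such a network can learn, and whether a non-Bayesian rule can reach that limit. There are three main results.

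1. A single prior-free distributed rule selects the true hypothesis with the optimal exponent in every population, provided each agent has equal evidence for all hypotheses.
2. For arbitrary amounts of evidence, the same beliefs attain the optimal trade-off between type I and type II errors.
3. For two hypotheses, we determine exactly when unequal evidence prevents a prior-free rule from matching the Bayesian.

Section II reviews earlier work, and Section III states the model, the rule and the results. Section IV analyzes the local statistics and shows why priors fall short. Section V proves the first two results, and Section VI proves the third. Section VII gives examples, and Section VIII concludes.

**Notation:** Logarithms are natural, and $\mathrm{KL}$ is relative entropy. We write $\rho(P,Q)=\int\sqrt{dP\,dQ}$ and $B(P,Q)=-\log\rho(P,Q)$, and use the standard identity
$$\min_\nu\{\mathrm{KL}(\nu\|P)+\mathrm{KL}(\nu\|Q)\}=2B(P,Q),\tag{1}$$
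whose minimizer is proportional to $\sqrt{dP\,dQ}$. A random variable used as a subscript on a law denotes a marginal.

## II. Literature Review

### A. Non-Bayesian Social Learning

With known likelihoods, log-linear rules learn exponentially fast in time [4], [5]. The uncertain models of [1] have been extended to time-varying directed graphs [6] and to general parametric families [7]. These works identify the limiting beliefs and prove learning for infinite evidence. Social machine learning [8], [9] trains local classifiers and gives sufficient conditions for consistency, with upper bounds on the error. We know of no earlier rule with optimal exponents for heterogeneous agents whose evidence stays finite.

### B. Universal Testing

For a single decision maker, testing from training data has been studied through exponents in the sample size [10] and through minimax sample complexity [11], including unequal training sizes [12].

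The closest result is due to Li, Nitinawarat and Veeravalli [13, Theorem 1]. On a finite alphabet with a known typical distribution, they find an outlying sequence with exponent $2B$ without knowing the outlier distribution. The mean-exponent part of Theorem III.5 is essentially their result when there are two hypotheses, a finite alphabet, and one signal law shared by all agents. Similarly, Theorem III.7 is a conditional counterpart of Hoeffding's theorem [14], which Tusnády [15] extended to general spaces. Here the signal law and the evidence vary across agents, evidence on one hypothesis can inform about another, and optimality also holds for a typical fixed society. We know of no precedent for Theorem III.8.

Several ingredients are borrowed. Merging countably many tests comes from universal decoding [16], and the reciprocals of our local statistics are e-values [17]. Ruling out a universal test through overlapping divergence balls follows [18], [19], and generalized likelihood tests are known not to be universal in general [18]. The failure of fixed priors is an incidental-parameter effect in the sense of Neyman and Scott [20]. The two-sample quadratic statistic used below is related to Ferro's fair scores [21].

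## III. Problem Formulation, Algorithms and Results

### A. Signals, Hypotheses, and Populations

There are $m$ agents and a set of hypotheses $\Theta=\{1,\dots,S\}$. Signals lie in a standard Borel space $\Omega$ with at least two points. Agent $i$ has a *type*
$$\xi_i=\big(p_i,(\pi_{i\theta})_{\theta\in\Theta},(R_{i\theta})_{\theta\in\Theta}\big),$$
where $p_i$ and $\pi_{i\theta}$ are laws on $\Omega$ and $R_{i\theta}\in\{0,1,2,\dots\}$. Its private signals $\omega_{i1},\omega_{i2},\dots$ are i.i.d. from $p_i$. Its prior evidence $r_{i\theta}$ consists of $R_{i\theta}$ i.i.d. draws from $\pi_{i\theta}$. Given the types, all draws are independent. The agent sees these draws but none of the laws.

A *society* is a list of $m$ types. Hypothesis $\theta$ is *true* if $\pi_{i\theta}=p_i$ for all $i$. For finite $\Omega$, this is the model of [1].

To let $m$ grow, we draw the types i.i.d. from a *population* $G$. This law is arbitrary and unknown to the agents. It may include uninformative agents and any dependence among models and amounts of evidence.

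Infinitely many signals reveal $p_i$. Thus all that agent $i$ can ever observe is contained in its *record*
$$D_i=(p_i,r_{i1},\dots,r_{iS}).$$
Let $Q$ be the joint law of one type and its record. When considering hypothesis $\theta$, write $D=(y,u)$, where $y=r_\theta$ and $u$ is the rest of the record, including the length $R_\theta$. If $\theta$ is true, then given $u$ the evidence $y$ has law
$$P(\cdot\mid u)=p^{\otimes R_\theta}.$$

### B. Social Learning Without a Prior

For a bounded function $f$ of the record, define
$$\Lambda^f_\theta(D)=e^{-f(y,u)}\int e^{f(y',u)}P(dy'\mid u).\tag{2}$$
This is the likelihood ratio between $P$ and a rival explanation of the evidence, proportional to $e^fP$. It satisfies
$$\int \frac{P(dy\mid u)}{\Lambda^f_\theta(y,u)}=1.\tag{3}$$
For finite $\Omega$ and full-support $p$, the limiting uncertain likelihood ratio of [1] has the form (2), with $e^{-f}$ the multinomial probability of the histogram of $y$. We replace this one rival by a growing list.

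Fix successively finer finite partitions $\mathcal P_n$ of $\Omega$ that generate its $\sigma$-field. A *critic of level $n$* is a function $f$ of the record with two properties:

- It vanishes if some $R_\theta>n$.
- Once the lengths of the evidence and the $\mathcal P_n$-cells of its entries are fixed, it is a polynomial in $(p(\Gamma))_{\Gamma\in\mathcal P_n}$.

Let $f_1,f_2,\dots$ enumerate the critics of all levels that have rational coefficients.

Let $D_{it}$ be $D_i$ with $p_i$ replaced by the empirical law of the first $t$ signals. Given a weight matrix $\mathbf A$ and an integer $J$, the agents start from $\mu^j_{i0}(\theta)=1$ and update, for $j\le J$,
$$\mu^j_{it}(\theta)=\frac{\Lambda^{f_j}_\theta(D_{it})}{\Lambda^{f_j}_\theta(D_{i,t-1})}\prod_{k=1}^m\mu^j_{k,t-1}(\theta)^{[\mathbf A]_{ik}},\qquad \mu_{it}(\theta)=\min_{j\le J}\mu^j_{it}(\theta).\tag{4}$$
The denominator is $1$ when $t=1$. Each agent sends $SJ$ numbers to its neighbors per round. Lemma V.1 shows that every belief converges almost surely to
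$$\mu_\infty(\theta)=\min_{j\le J}\Big(\prod_{i=1}^m\Lambda^{f_j}_\theta(D_i)\Big)^{1/m}.\tag{5}$$

### C. Assumptions and Definitions

Both assumptions hold throughout.

**Assumption III.1.** The matrix $\mathbf A$ is doubly stochastic, irreducible and aperiodic.

**Assumption III.2.** The number $J=J_m$ tends to infinity, arbitrarily slowly if desired, and $\log J_m=o(m)$.

**Definition III.3.** A *centralized procedure* is a sequence of randomized decisions based on $(D_1,\dots,D_m)$. It may be tailored to $G$. A procedure that selects a hypothesis is *neutral* if permuting the hypothesis labels in all records permutes the law of its output in the same way.

Signals can be simulated from records, so centralized procedures include everything a network can do. Label neutrality is a standard axiom [3]. Without it, a procedure tailored to $G$ could simply name the true hypothesis.

**Definition III.4.** Let $e_m$ be the conditional probability of an error event given the society. Its *mean exponent* and *typical exponent* are, respectively,
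$$\liminf_{m\to\infty}-\tfrac1m\log\mathbb E e_m\qquad\text{and}\qquad\sup\{c:\Pr(e_m\le e^{-mc})\to1\}.$$

The first describes Bayes risk. The second disregards rare societies. Unless stated otherwise, each result holds in both senses.

For mean exponents, let $\mathcal V$ be the set of laws $V$ of $(\xi,D)$ with $\mathrm{KL}(V\|Q)<\infty$. For typical exponents, require also that $V_\xi=G$. Put $I_\theta(V)=\mathrm{KL}(V_D\|V_u\otimes P)$ and
$$E_\theta=\inf_{V\in\mathcal V}\{\mathrm{KL}(V\|Q)+I_\theta(V)\},\qquad F_\theta(\lambda)=\inf_{V\in\mathcal V:\,I_\theta(V)\le\lambda}\mathrm{KL}(V\|Q).$$
Lemma IV.3 gives a closed form for the mean version of $E_\theta$.

### D. Main Results

**Theorem III.5 (selection).** Let $G$ be any population in which $\theta^*$ is true almost surely, and put $E=\min_{\theta\ne\theta^*}E_\theta$.

(a) Selecting a maximizer of $\mu_\infty$ has error exponent at least $E$.

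(b) If $R_1=\dots=R_S$ almost surely, no neutral centralized procedure has an exponent larger than $E$.

The common amount of evidence in (b) may differ from agent to agent.

**Corollary III.6.** Suppose each agent has a common amount $R$ of evidence. Let $(\pi_1,\dots,\pi_S,R)$ have a law $H$ that is invariant under permuting the models. Let $\theta^*$ be uniform and $p=\pi_{\theta^*}$. For every $H$, rule (4) has the same mean exponent as the centralized Bayes decision that knows $H$.

Next, as in [1], no hypothesis need be true, and each is accepted or rejected separately. A test of $\theta$ has *level* $\lambda>0$ if it rejects with probability at most $e^{-m\lambda}$ in every society where $\theta$ is true, for every value of the evidence on the other hypotheses.

**Theorem III.7 (error trade-off).** The test that rejects $\theta$ when $\mu_\infty(\theta)<J^{-1/m}e^{-\lambda}$ has level $\lambda$. For every $G$, its probability of accepting has exponent at least $F_\theta(\lambda)$. No centralized test of level $\lambda$ has an exponent larger than the left limit $F_\theta(\lambda-)$.

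Since $F_\theta$ is convex and nonincreasing, the bounds agree at all but at most one $\lambda$.

Finally, let $S=2$. Let $(\pi_1,\pi_2)$ have an exchangeable law $H$, with $\theta^*$ uniform and $p=\pi_{\theta^*}$. Independently of the models, let
$$\Pr(R_1=a,R_2=b)=w(a,b),\qquad 0\le a,b\le N.$$
Call $w$ *commensurable* if one centralized procedure, which may depend on $w$ but not on $H$, attains the Bayes exponent for every exchangeable $H$.

**Theorem III.8 (commensurability).** The law $w$ is commensurable if and only if the matrix $(w(a,b))$ is symmetric and positive semidefinite. In that case a distributed rule of the form (4) attains the Bayes exponents.

Equal amounts are therefore commensurable. So are i.i.d. amounts, even if they usually differ. Two fixed unequal amounts are not, and assigning them to the hypotheses by a fair coin at each agent does not help.

## IV. Uncertain Models Derivation

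This section concerns the local statistics and ignores the graph. We use the Gibbs and Donsker–Varadhan formulas [22]. For bounded measurable $g$,
$$-\log\mathbb E_Qe^{-g}=\min_V\{\mathrm{KL}(V\|Q)+\mathbb E_Vg\},\qquad \mathrm{KL}(V\|W)=\sup_g\{\mathbb E_Vg-\log\mathbb E_We^g\}.$$

### A. Critics and Error Exponents

Fix $\theta$. In the mean and typical cases, respectively, set
$$\Psi(s,f)=-\log\mathbb E\big[(\Lambda^f_\theta)^s\big]\qquad\text{and}\qquad\Psi(s,f)=-\mathbb E\log\mathbb E\big[(\Lambda^f_\theta)^s\mid\xi\big].$$

**Lemma IV.1.**

(i) If $c<E_\theta$, then $\Psi(1,f_j)>c$ for some $j$.

(ii) If $0\le c<F_\theta(\lambda)$, then $\Psi(s,f_j)-s\lambda>c$ for some $j$ and $s>0$.

*Proof.* Put $g_f=-\log\Lambda^f_\theta$. This is concave in $f$, with $g_0=0$ and $\|g_f-g_{f'}\|_\infty\le2\|f-f'\|_\infty$. The last bound lets us round coefficients at the end, so it suffices to find any suitable critic. The Gibbs formula, applied conditionally on $\xi$ in the typical case, gives
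$$\Psi(s,f)=\min_{V\in\mathcal V}\{\mathrm{KL}(V\|Q)+s\mathbb E_Vg_f\}.\tag{6}$$

First we show that
$$I_\theta(V)\le\sup_{\text{critics }f}\mathbb E_Vg_f.\tag{7}$$
By Donsker–Varadhan, $I_\theta(V)$ is the supremum of
$$\mathbb E_Vf-\log\mathbb E_V\int e^{f(y',u)}P(dy'\mid u)$$
over bounded measurable $f$. The critics form an algebra of bounded functions. It generates the $\sigma$-field of records and contains the indicators of $\{\max_\theta R_\theta\le n\}$. By the monotone class theorem, with Weierstrass approximation to truncate, each bounded measurable $f$ is a limit in $(V_D+V_u\otimes P)$-measure of uniformly bounded critics. So the supremum may be restricted to critics. By Jensen's inequality, the displayed expression is at most $\mathbb E_Vg_f$. This proves (7).

Next, identify each $V$ with its density in $L^1(Q)$. A sublevel set of $\mathrm{KL}(\cdot\|Q)$ in $\mathcal V$ is convex, norm closed and uniformly integrable. It is therefore weakly compact. Consider any family of convex, weakly lower semicontinuous real functions on $\mathcal V$ that contains $\mathrm{KL}(\cdot\|Q)-c$. We claim:

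(★) If at every $V$ some member is positive, then a finite convex combination of members is at least some $\eta>0$ throughout $\mathcal V$.

Indeed, compactness gives members $h_1,\dots,h_n$ and $\eta>0$ with $\max_kh_k>\eta$ on $\mathcal V$. The vectors in $\mathbb R^n$ that dominate $(h_k(V))_k$ for some $V$ form a convex set disjoint from $(-\infty,\eta]^n$. A separating hyperplane supplies the weights.

For (i), apply (★) to the functions $\mathrm{KL}(V\|Q)+\mathbb E_Vg_f-c$. Its hypothesis holds by (7). By concavity, the corresponding convex combination $f$ of critics satisfies $\mathrm{KL}(V\|Q)+\mathbb E_Vg_f\ge c+\eta$ for all $V$. Now use (6).

For (ii), apply (★) to $\mathrm{KL}(V\|Q)-c$ and the functions $\mathbb E_Vg_f-\lambda$. Its hypothesis holds because $\mathrm{KL}(V\|Q)\le c$ forces $I_\theta(V)>\lambda$. We obtain $\alpha\in[0,1]$ and a critic $f$ with
$$\alpha\big(\mathrm{KL}(V\|Q)-c\big)+(1-\alpha)(\mathbb E_Vg_f-\lambda)\ge\eta\qquad\text{for all }V\in\mathcal V.$$
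Taking $V=Q$ shows that $\alpha<1$. Use (6) with $s=(1-\alpha)/\alpha$ if $\alpha>0$, and with any $s>c/\eta$ if $\alpha=0$. ∎

The converses use a change of measure.

**Lemma IV.2.** Let $V\in\mathcal V$. If the probability of an error event under $V^{\otimes m}$ does not tend to zero, then its exponent under $Q$ is at most $\mathrm{KL}(V\|Q)$.

*Proof.* Fix $c>\mathrm{KL}(V\|Q)$. Let $T_m$ be the intersection of the error event with $\{\sum_i\log\frac{dV}{dQ}(\xi_i,D_i)\le mc\}$. By the law of large numbers, $V^{\otimes m}(T_m)\ge2\delta$ along a subsequence, for some $\delta>0$. Along it, $\mathbb Ee_m\ge2\delta e^{-mc}$.

In the typical case, the society has the same law under both measures, and $dV/dQ$ is also the conditional density given the type. Hence $e_m\ge e^{-mc}V^{\otimes m}(T_m\mid\xi_1,\dots,\xi_m)$. Along the subsequence, the last factor exceeds $\delta$ with probability at least $\delta$. ∎

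**Lemma IV.3.** Put $\rho(u)=\rho\big(P(\cdot\mid u),Q(\cdot\mid u)\big)$, where $Q(\cdot\mid u)$ is the conditional law of $y$. In the mean case,
$$E_\theta=-\log\mathbb E\big[\rho(u)^2\big].\tag{8}$$

*Proof.* Data processing, the chain rule, (1) and Jensen's inequality give
$$\mathrm{KL}(V\|Q)+I_\theta(V)\ge\mathrm{KL}(V_u\|Q_u)-\mathbb E_V\log\rho(u)^2\ge-\log\mathbb E[\rho(u)^2].$$
If the right side is finite, equality holds when $dV/dQ$ is proportional to $\rho(u)\sqrt{(dP/dQ)(y\mid u)}$. Here $dP/dQ$ is the density of the absolutely continuous part. ∎

### B. The Effects of a Prior

Let $\Omega$ be finite and let all amounts of evidence equal $R\ge1$. Suppose the agents give every model the same full-support prior, independently. Let $M$ be its predictive law on $\Omega^R$. The uncertain likelihood ratio then tends to $p^{\otimes R}(r_\theta)/M(r_\theta)$ [7, eq. (18)]. The uniform prior gives the rule of [1].

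**Proposition IV.4.** For every strictly positive $M$, there are distinct full-support laws $p,q$ with the following property. If all agents have $\pi_{\theta^*}=p$ and $\pi_\theta=q$, then $\prod_ip^{\otimes R}(r_{i\theta})/M(r_{i\theta})$ exceeds the corresponding product for $\theta^*$ with probability tending to one.

*Proof.* The expected logarithm of one factor is
$$T_p(q)=R\sum_kq_k\log p_k+U(q),$$
where $U(q)=-\mathbb E_{q^{\otimes R}}\log M$ is a polynomial. Suppose $T_p(q)\le T_p(p)$ for all interior $p,q$. Differentiating at $q=p$ gives
$$R\log(p_1/p_2)+(\partial_1-\partial_2)U(p)=0$$
for all interior $p$. This is impossible, since only the first term is unbounded. Hence $T_p(q)>T_p(p)$ for some pair, and the law of large numbers applies. ∎

A natural remedy is to put a prior on the population. This can lose in exponent at every informative population in the Bayesian's own model.

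Fix $x\in(0,1)$ with $x\ne1/2$, and let $S=2$ and $R\ge2$. Under $H_\varepsilon$, the model $\pi_1$ is Bernoulli$(x)$ or Bernoulli$(1-x)$ with equal probability. The model $\pi_2$ is the other of these two with probability $\varepsilon$, and otherwise equals $\pi_1$.

**Proposition IV.5.** A centralized Bayesian has a fixed full-support prior $\Pi$ on $\varepsilon\in[0,1]$ and a uniform prior on $\theta^*$. For every $\varepsilon\in(0,1]$, her mean exponent under $H_\varepsilon$ is strictly smaller than that of rule (4).

*Proof.* Take $\theta^*=1$. For an evidence sequence, let $L$ be the likelihood ratio of the other model to $p$, and put $\varphi_\varepsilon=\log(1-\varepsilon+\varepsilon L)$. The values $L_1,L_2$ at $r_1,r_2$ are independent. Their laws are $P_L$ and $Q_L=e^{\varphi_\varepsilon}P_L$, on a set of $R+1\ge3$ points. By (8), $E=2B(P_L,Q_L)$.

The Bayesian errs when
$$\int e^{\sum_i\varphi_\zeta(L_{i1})}\Pi(d\zeta)>\int e^{\sum_i\varphi_\zeta(L_{i2})}\Pi(d\zeta).$$
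If the values in one integral are i.i.d. from $\nu$, its logarithm divided by $m$ tends to $T(\nu)=\max_\zeta\mathbb E_\nu\varphi_\zeta$.

Take $\nu\propto e^{\varphi_\varepsilon/2}P_L$. The concave function $\zeta\mapsto\mathbb E_\nu\varphi_\zeta$ has derivatives at $0$ and $\varepsilon$ that are positive multiples of
$$\mathbb E_{P_L}[(L-1)e^{\varphi_\varepsilon/2}]>0\qquad\text{and}\qquad\mathbb E_{P_L}[(L-1)e^{-\varphi_\varepsilon/2}]<0.$$
These signs hold because $\mathbb E_{P_L}L=1$ and $\varphi_\varepsilon$ has the sign of $L-1$. So the maximizer $\zeta$ lies in $(0,\varepsilon)$. Then $\varphi_\zeta=\log\big(1-\zeta/\varepsilon+(\zeta/\varepsilon)e^{\varphi_\varepsilon}\big)$ is a strictly convex function of $\varphi_\varepsilon$. It follows that $1,\varphi_\varepsilon,\varphi_\zeta$ are linearly independent.

Perturb $\nu$ slightly to a law $\nu'$, in a direction that raises the mean of $\varphi_\zeta$ and lowers that of $\varphi_\varepsilon$. Then $T(\nu')>T(\nu)$ and $\mathrm{KL}(\nu'\|P_L)<\mathrm{KL}(\nu\|P_L)$. Under $(L_1,L_2)\sim\nu'\otimes\nu$ she errs with probability tending to one. By Lemma IV.2 and (1), her exponent is at most
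$$\mathrm{KL}(\nu'\|P_L)+\mathrm{KL}(\nu\|Q_L)<E.$$
Theorem III.5(a) completes the proof. ∎

### C. Dependence on the Amount of Evidence

**Proposition IV.6.**

(i) If $\Pr(\pi_\theta\ne p,\ R_\theta\ge2)>0$, then $E_\theta>0$.

(ii) With one sample per hypothesis, $E_\theta$ can vanish although $\pi_\theta\ne p$ almost surely.

(iii) If $|\Omega|=K$ and $R_\theta=R$ is constant, the typical exponent satisfies
$$2R\,\mathbb EB(p,\pi_\theta)-(K-1)\log(R+1)\le E_\theta\le2R\,\mathbb EB(p,\pi_\theta).$$

*Proof.* (i) The typical value is at least the mean value. If the latter is zero, (8) gives $Q(\cdot\mid u)=P(\cdot\mid u)$ almost surely. For every cell $\Gamma$, the statistic
$$\mathbf 1_{\{R_\theta\ge2\}}\big(\mathbf 1_\Gamma(y_1)-p(\Gamma)\big)\big(\mathbf 1_\Gamma(y_2)-p(\Gamma)\big)$$
then has mean zero. Its mean also equals $\mathbb E[\mathbf 1_{\{R_\theta\ge2\}}(\pi_\theta(\Gamma)-p(\Gamma))^2]$. The countably many cells determine a law, so $\pi_\theta=p$ almost surely on $\{R_\theta\ge2\}$.

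(ii) Take $S=2$ and $p=\pi_{\theta^*}=\mathrm{Bernoulli}(1/2)$. Let $\pi_\theta$ be Bernoulli$(0.2)$ or Bernoulli$(0.8)$ with equal probability. Then $I_\theta(Q)=0$.

(iii) For the upper bound, assume its right side is finite. Change only the law of $y$ given $\xi$, to the minimizer in (1) for $p^{\otimes R}$ and $\pi_\theta^{\otimes R}$. Data processing gives $I_\theta(V)\le\mathbb E\,\mathrm{KL}(V_{y|\xi}\|p^{\otimes R})$, and the bound follows.

For the lower bound, let $h$ be the histogram of $y$. For any $V\in\mathcal V$,
$$\mathrm{KL}(V\|Q)\ge\mathbb E\,\mathrm{KL}(V_{h|\xi}\|Q_{h|\xi}),$$
$$I_\theta(V)\ge\mathbb E\,\mathrm{KL}(V_{h|p}\|P_{h|p})\ge\mathbb E\,\mathrm{KL}(V_{h|\xi}\|P_{h|p})-(K-1)\log(R+1).$$
The last step holds because $h$ takes at most $(R+1)^{K-1}$ values, which bounds its mutual information with $\xi$ given $p$. Add the two lines and apply (1). The histogram is sufficient, so its two laws are at distance $R\,B(p,\pi_\theta)$. ∎

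## V. Distributed Non-Bayesian Learning with Uncertain Models

### A. Asymptotic Behavior on Arbitrary Graphs

Define
$$d(\sigma)=\max_i\sum_k\big|[\mathbf A^\sigma]_{ik}-1/m\big|,\qquad\tau=\sum_{\sigma\ge0}d(\sigma).$$
This mixing time is finite by Assumption III.1.

**Lemma V.1.** There is a constant $C_J$, depending only on $f_1,\dots,f_J$, such that in every society, with probability at least $1-e^{-m\sqrt t/2}$,
$$\max_{i,\theta}\big|\log\mu_{it}(\theta)-\log\mu_\infty(\theta)\big|\le C_J\Big(\frac{\tau\log(et)}t+t^{-1/4}\Big).$$
In particular, $\mu_{it}(\theta)\to\mu_\infty(\theta)$ almost surely.

*Proof.* Choose a common level $n$ for the critics. Each $\log\Lambda^{f_j}_\theta$ is bounded and Lipschitz in $(p(\Gamma))_{\Gamma\in\mathcal P_n}$, uniformly in the evidence. So the logarithm $\Delta_{k\sigma}$ of the ratio in (4), for agent $k$ at time $\sigma$, satisfies $|\Delta_{k\sigma}|\le C/\sigma$.

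Unrolling (4) gives $\log\mu^j_{it}(\theta)=\sum_{\sigma\le t}\sum_k[\mathbf A^{t-\sigma}]_{ik}\Delta_{k\sigma}$. Since $d$ is nonincreasing, $d(\sigma)\le\tau/(\sigma+1)$. Hence
$$\Big|\log\mu^j_{it}(\theta)-\frac1m\sum_k\log\Lambda^{f_j}_\theta(D_{kt})\Big|\le\sum_{\sigma=1}^t\frac{C\tau}{\sigma(t-\sigma+1)}\le\frac{2C\tau\log(et)}t.$$

Let $X$ be the average over agents of the $\ell_1$ distance, on $\mathcal P_n$, between the empirical and true signal laws. Then $\mathbb EX\le\sqrt{|\mathcal P_n|/t}$, and one signal changes $X$ by at most $2/(mt)$. McDiarmid's inequality gives $\Pr(X>\mathbb EX+t^{-1/4})\le e^{-m\sqrt t/2}$. The Lipschitz bound now yields the estimate for each $j$, and thus for the minimum. Convergence follows from Borel–Cantelli. ∎

**Lemma V.2.** Fix a society in which $\theta^*$ is true, and let $\theta\ne\theta^*$. Suppose $j\le J$ and $f_j$ ignores the entries of $r_{\theta^*}$. For $\kappa\ge0$,
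$$\Pr\big(\mu_\infty(\theta)\ge e^{-\kappa}\mu_\infty(\theta^*)\big)\le Je^{m\kappa}\prod_i\mathbb E\big[\Lambda^{f_j}_\theta(D_i)\mid\xi_i\big].$$

*Proof.* By (5), the event implies that for some $k\le J$,
$$\prod_i\frac{\Lambda^{f_j}_\theta(D_i)}{\Lambda^{f_k}_{\theta^*}(D_i)}\ge e^{-m\kappa}.$$
The numerators do not involve the entries of $r_{i\theta^*}$. By (3), integrating over those entries removes the denominators. Apply Markov's inequality and a union bound. ∎

### B. Proofs of Optimality

*Proof of Theorem III.5.* Fix $\theta\ne\theta^*$ and write $x=r_{\theta^*}$. Erase the entries of $x$ from the record, keeping its length, and mark the resulting objects by primes.

We have $E'_\theta=E_\theta$. Indeed, erasing $x$ cannot increase either divergence. Conversely, extending $V'$ by a fresh draw $x\sim p^{\otimes R_{\theta^*}}$ preserves both.

(a) Lemma IV.1 applies without change to erased records. For $c<E_\theta$, it gives a critic $f_j$ that ignores the entries of $x$ and has $\Psi(1,f_j)>c$. Eventually $j\le J_m$, and we may use Lemma V.2 with $\kappa=0$.

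In the mean case, the product there has expectation $e^{-m\Psi(1,f_j)}$. In the typical case, its logarithm divided by $m$ tends to $-\Psi(1,f_j)$ by the law of large numbers. Since $\log J_m=o(m)$, a union bound over $\theta$ proves (a).

(b) Take $V'\in\mathcal V'$ with $I'_\theta(V')<\infty$. Extend it to $V$ by drawing $x$ from the $V'$-conditional law of $y$ given $u'$, conditionally independently of $(\xi,y)$. This is possible because the two lengths agree. The law of $\xi$ is unchanged. Under $Q$, the law of $x$ given everything else is $P(\cdot\mid u')$. The chain rule therefore gives
$$\mathrm{KL}(V\|Q)=\mathrm{KL}(V'\|Q')+I'_\theta(V').$$

Under $V$, the sequences $x$ and $y$ are i.i.d. given $u'$. The law of the record is thus invariant under exchanging $\theta$ and $\theta^*$. Under $V^{\otimes m}$, a neutral procedure selects these two hypotheses with equal probability, so it errs with probability at least $1/2$. Apply Lemma IV.2 and minimize over $V'$ and $\theta$. ∎

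*Proof of Corollary III.6.* Averaging a Bayes decision over permutations of the labels makes it neutral and preserves its risk. By symmetry, its error probability and the value $E$ are the same for each $\theta^*$. Its exponent is at most $E$ by (b). Rule (4) attains $E$ by (a), and cannot have a smaller risk than the Bayes decision. ∎

*Proof of Theorem III.7.* Suppose $\theta$ is true. By (3), $\prod_i1/\Lambda^{f_j}_\theta(D_i)$ has mean one given $u_1,\dots,u_m$. Markov's inequality and a union bound over $j$ give level $\lambda$.

In any society, acceptance implies $\prod_i\Lambda^{f_j}_\theta(D_i)\ge e^{-m\lambda}/J$ for every $j\le J$. For $s>0$, its probability is therefore at most
$$J^se^{ms\lambda}\prod_i\mathbb E\big[\Lambda^{f_j}_\theta(D_i)^s\mid\xi_i\big].$$
Choose $s$ and $j$ by Lemma IV.1(ii) and argue as in Theorem III.5(a). This gives exponent at least $F_\theta(\lambda)$.

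For the converse, take $V\in\mathcal V$ and $\lambda'$ with $I_\theta(V)<\lambda'<\lambda$. Put $W=V_u\otimes P$. Any test of level $\lambda$ rejects with $W^{\otimes m}$-probability at most $e^{-m\lambda}$. Hence
$$V^{\otimes m}(\text{reject})\le V^{\otimes m}\Big(\sum_i\log\frac{dV_D}{dW}(D_i)>m\lambda'\Big)+e^{m(\lambda'-\lambda)}\longrightarrow0.$$
By Lemma IV.2, the exponent of acceptance is at most $\mathrm{KL}(V\|Q)$. The infimum over such $V$ is $F_\theta(\lambda-)$. ∎

### C. Learning in Finite Time and in a Fixed Society

**Corollary V.3.** Suppose $t_m\to\infty$ and $\tau_m\log t_m/t_m\to0$. Let $J_m$ grow slowly enough, at a rate that does not depend on $G$. Then the event that some agent selects a wrong hypothesis at time $t_m$ has exponent at least $E$.

*Proof.* Choose $J_m$ so that the bound in Lemma V.1 tends to zero, and let $\kappa$ in Lemma V.2 be twice that bound. The additional failure probability $e^{-m\sqrt{t_m}/2}$ has infinite exponent. Repeat the proof of Theorem III.5(a). ∎

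On expanders $\tau_m=O(\log m)$, so $(\log m)^2$ rounds suffice.

For consistency alone, a short explicit list of critics is enough, and no population is needed. Let $\Omega$ be finite and all $R_{i\theta}\ge2$. With $y_1,y_2$ the first two entries of $r_\theta$, put
$$T_\theta=\sum_k(\mathbf 1_{\{y_1=k\}}-p_k)(\mathbf 1_{\{y_2=k\}}-p_k).$$

**Corollary V.4.** Run (4) with the $J=O(S\log m)$ functions $2^{-l}T_\theta$, for $\theta\in\Theta$ and $2\le l\le\lceil\log_2m\rceil+4$. In any society where $\theta^*$ is true,
$$\Pr\big(\mu_\infty(\theta)\ge\mu_\infty(\theta^*)\big)\le Je^{-m\delta_\theta^2/32},\qquad \delta_\theta=\frac1m\sum_i\|\pi_{i\theta}-p_i\|_2^2.$$

*Proof.* The proofs of Lemmas V.1 and V.2 apply to these functions. The statistic $T_\theta$ lies in $[-2,2]$. It has mean zero under $P$, and mean $\|\pi_{i\theta}-p_i\|_2^2$ given $\xi_i$. Applying Hoeffding's lemma to both factors of (2) gives
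$$\mathbb E[\Lambda_\theta^{sT_\theta}\mid\xi_i]\le\exp\big(4s^2-s\|\pi_{i\theta}-p_i\|_2^2\big).$$
If $\delta_\theta\ge1/m$, some listed $s=2^{-l}$ lies in $(\delta_\theta/16,\delta_\theta/8]$, and Lemma V.2 gives the claim. Otherwise the asserted bound exceeds one. ∎

## VI. The Effects of Unequal Evidence

Let $P^H_\theta$ be the law of a record when $\theta$ is true and the models have law $H$. Define
$$C_s(H,H')=\int(dP_1^H)^{1-s}(dP_2^{H'})^s.$$
By Chernoff's theorem [23], the Bayes error for $m$ i.i.d. records has exponent
$$E^*(H)=-\inf_{0<s<1}\log C_s(H,H).$$

*Proof of Theorem III.8, sufficiency.* Let $w$ be symmetric and positive semidefinite, and write $\|v\|_w=\sqrt{v^\top wv}$. Let $Q_b(\cdot\mid p)=\mathbb E[\pi_2^{\otimes b}\mid\pi_1=p]$. Let $\boldsymbol\rho(p)$ be the vector with entries $\rho_b=\rho\big(p^{\otimes b},Q_b(\cdot\mid p)\big)$ for $0\le b\le N$.

Exchanging the two evidence sequences exchanges $P_1^H$ and $P_2^H$. So the convex function $C_s(H,H)$ is symmetric about $1/2$. Given $p$ and lengths $(a,b)$, the two evidence laws are $p^{\otimes a}\otimes Q_b$ and $Q_a\otimes p^{\otimes b}$. Therefore
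$$e^{-E^*(H)}=\mathbb E\sum_{a,b}w(a,b)\rho_a\rho_b=\mathbb E\|\boldsymbol\rho\|_w^2.\tag{9}$$

Now use critics $f(p,y)$ of a single evidence sequence, and define
$$z_f(b)=\int e^{f(p,y)}p^{\otimes b}(dy),\qquad v_f(b)=\int e^{-f(p,y)}Q_b(dy\mid p).$$
In (4), replace (2) by
$$\Lambda_\theta^f(D)=e^{-f(p,r_\theta)}\|z_f\|_w.$$
This does not depend on $H$. Its logarithm is bounded and Lipschitz in the cell probabilities, so Lemma V.1 still holds.

Suppose $\theta^*=1$; the other case is symmetric. For any critics $f,f'$, the Cauchy–Schwarz inequality for $w$ gives
$$\mathbb E\bigg[\frac{\Lambda_2^f}{\Lambda_1^{f'}}\,\bigg|\,p\bigg]=\frac{\|z_f\|_w}{\|z_{f'}\|_w}\,z_{f'}^\top wv_f\le\|z_f\|_w\|v_f\|_w.$$
As in Lemma V.2, for each $j\le J$ the mean error is at most
$$J\big(\mathbb E[\|z_{f_j}\|_w\|v_{f_j}\|_w]\big)^m.\tag{10}$$

On sequences of length $b$, let $f$ be $\frac12\log(dQ_b/dp^{\otimes b})$ clipped to $[-n,n]$, with value $n$ on the singular part of $Q_b$. Then both $z_f(b)$ and $v_f(b)$ are at most $\rho_b+e^{-n}$. As in Lemma IV.1, approximate $f$ by uniformly bounded rational critics, in measure under all the laws involved. Since $w$ has nonnegative entries, bounded convergence and $n\to\infty$ give
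$$\inf_j\mathbb E[\|z_{f_j}\|_w\|v_{f_j}\|_w]\le\mathbb E\|\boldsymbol\rho\|_w^2.$$
With (9) and (10), this proves sufficiency. ∎

For necessity, restrict the models to two points of $\Omega$, called $0$ and $1$. Identify a model with its probability of $1$.

**Lemma VI.1.** Let $w$ be commensurable. If $H,H'$ are finitely supported and exchangeable, with finite Bayes exponents, then
$$\inf_{0<s<1}\big\{\log C_s(H,H')+(1-s)E^*(H)+sE^*(H')\big\}\le0.\tag{11}$$

*Proof.* Suppose the infimum is positive. Let $\nu$ range over laws on the finite, nonempty common support of $P_1^H$ and $P_2^{H'}$. The Gibbs formula gives
$$-\log C_s(H,H')=\min_\nu\big\{(1-s)\mathrm{KL}(\nu\|P_1^H)+s\,\mathrm{KL}(\nu\|P_2^{H'})\big\},$$
and both sides extend continuously to $s\in[0,1]$. The expression in braces is convex in $\nu$ and affine in $s$. By the minimax theorem, a single $\nu$ satisfies
$$\mathrm{KL}(\nu\|P_1^H)<E^*(H)\qquad\text{and}\qquad\mathrm{KL}(\nu\|P_2^{H'})<E^*(H').$$
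Under $\nu^{\otimes m}$, any procedure makes one of its two decisions with probability at least $1/2$ infinitely often. By Lemma IV.2, it misses $E^*(H)$ if that decision is $2$, and misses $E^*(H')$ if it is $1$. ∎

*Proof of Theorem III.8, necessity.* We may assume $w(0,0)<1$, since otherwise there is nothing to prove. The formulas for $C_s$ and $E^*$ make sense for unnormalized $H$ and $H'$. Rescaling either measure leaves (11) unchanged.

Choose distinct $q,q',x_0,\dots,x_N\in(0,1)$. For $\alpha\in(0,\infty)^{N+1}$ and small $\eta>0$, set
$$H^\alpha=\delta_{(q,q')}+\delta_{(q',q)}+\sum_{k=0}^N\Big[\delta_{(x_k,x_k)}+\eta\alpha_k\big(\delta_{(1,x_k)}+\delta_{(x_k,1)}\big)\Big].$$
Put $M_\alpha(b)=\sum_k\alpha_kx_k^b$ and $\gamma(s)=q^{1-s}(q')^s+(1-q)^{1-s}(1-q')^s$. We compute $C_s(H^\alpha,H^\beta)$ by splitting the records according to $p$.

- The records with $p\in\{q,q'\}$ contribute
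$$c_0(s)=\sum_{a,b}w(a,b)\big[\gamma(s)^a\gamma(1-s)^b+\gamma(s)^b\gamma(1-s)^a\big].$$

- For $p=1$, the common support consists of evidence made only of ones. It contributes
$$\eta\sum_{a,b}w(a,b)M_\beta(a)^sM_\alpha(b)^{1-s}.$$

- For $p=x_k$, take the law $w(a,b)\,x_k^{\otimes a}\otimes x_k^{\otimes b}$ as reference. The two densities are $1+\eta\alpha_kx_k^{-b}\mathbf 1\{r_2\text{ is all ones}\}$ and $1+\eta\beta_kx_k^{-a}\mathbf 1\{r_1\text{ is all ones}\}$. The contribution is
$$1+\eta\big((1-s)\alpha_k+s\beta_k\big)+O(\eta^2).$$

Thus, uniformly in $s$,
$$C_s(H^\alpha,H^\beta)=c(s)+\eta\,\Phi_s(\alpha,\beta)+O(\eta^2),$$
where $c=c_0+N+1$ and
$$\Phi_s(\alpha,\beta)=\sum_{a,b}w(a,b)M_\beta(a)^sM_\alpha(b)^{1-s}+(1-s)M_\alpha(0)+sM_\beta(0).$$

The function $c$ is symmetric about $1/2$. It is strictly convex, because $\log\gamma$ is strictly convex and $w(0,0)<1$. So for every continuous $h$ on $[0,1]$,
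$$\min_s\{\log c(s)+\eta h(s)\}=\log c(\tfrac12)+\eta h(\tfrac12)+o(\eta).$$
Apply this first to $E^*(H^\alpha)$ and $E^*(H^\beta)$, and then to (11). The left side of (11) equals
$$\frac{\eta}{c(1/2)}\Big[\Phi_{1/2}(\alpha,\beta)-\tfrac12\Phi_{1/2}(\alpha,\alpha)-\tfrac12\Phi_{1/2}(\beta,\beta)\Big]+o(\eta).$$
The bracket must be nonpositive, and the last two terms of $\Phi$ cancel in it. Write $v=\sqrt{M_\alpha}$ and $v+z=\sqrt{M_\beta}$, with square roots taken entrywise. The inequality becomes
$$z^\top(w-w^\top)v\le z^\top wz.\tag{12}$$

The map $\alpha\mapsto M_\alpha$ is an invertible Vandermonde map. Hence (12) holds for all $v$ in a nonempty open set and, for each such $v$, for all small $z$. The term linear in $z$ must vanish, so $(w-w^\top)v=0$ on an open set and $w=w^\top$. Then (12) says that $w$ is positive semidefinite. ∎

## VII. Numerical Analysis

The following values are evaluations of the formulas above.

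First take identical agents with $p=\mathrm{Bernoulli}(0.6)$, a false model Bernoulli$(0.8)$, and two samples per hypothesis. Under the rule of [1], the limiting log-ratio of the false belief to the true belief converges, as $m\to\infty$, to
$$0.4\log1.5-0.16\log2\approx0.051>0.$$
A large network therefore prefers the false hypothesis. Rule (4) selects the truth with the optimal exponent $-4\log(\sqrt{0.48}+\sqrt{0.08})\approx0.099$.

Next take the population in the proof of Proposition IV.6(ii), where the false model is Bernoulli$(0.2)$ or Bernoulli$(0.8)$ depending on the agent.

| Samples per hypothesis | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| Optimal mean exponent (8) | 0 | 0.034 | 0.080 | 0.138 |
| Upper bound $2R\,\mathbb EB$ | 0.105 | 0.211 | 0.316 | 0.421 |

Now add a third hypothesis whose model equals the false model at each agent. With one sample per hypothesis, the exponent rises from $0$ to $0.034$. Judging each hypothesis only by its own evidence can therefore lose everything. This is why critics may read the whole record.

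## VIII. Conclusion

A large network can learn from two training samples per agent and hypothesis. One prior-free log-linear rule attains the optimal trade-off between the two errors. With equal evidence, it also matches the exponent of a centralized Bayesian who knows the population. For two hypotheses, such a match is possible under unequal evidence exactly when the law of the sample sizes is symmetric and positive semidefinite.

These optimality results concern exponents, with both the network size and the observation time growing. We give no rate at which a finite list of critics approaches the optimum. The best prior-free rule at a fixed observation time remains open. So does the characterization of commensurability for more than two hypotheses.
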